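\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\xb}{\bar{x}}
\newcommand{\ub}{\bar{u}}
\newcommand{\zb}{\bar{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Adm}{Adm}
\DeclareMathOperator{\reg}{reg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[A nonsmooth maximum principle and its converse]
{A Nonsmooth Maximum Principle for Problems with State and Mixed Constraints, and Its Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 49K15, 49K40; Secondary: 49J52, 34A60.}
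\keywords{maximum principle, nonsmooth analysis, state constraints, mixed constraints, metric regularity}

\begin{document}

\begin{abstract}
We prove a nonsmooth maximum principle for optimal control problems with state and mixed constraints, together with its converse. A single inclusion replaces the adjoint inclusion and the Weierstrass condition. The principle holds at every limit of local minima of slightly perturbed problems, and every process with a normal multiplier is such a limit. Abnormal multipliers exist exactly when the constraints are not metrically regular, and we obtain an exact formula for the modulus of regularity. At regular processes, therefore, no necessary condition that is stable under these perturbations can be stronger. The usual Euler and Hamiltonian inclusions have no such converse. For semialgebraic data the new inclusion has an explicit pointwise form. No convexity is assumed.
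\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is a nonsmooth maximum principle that has a converse. We prove it for the problem
$$
(P)\quad\left\{
\begin{array}{ll}
\text{Minimize } l(x(a),x(b))\\
\text{subject to}\\
\quad \dot x(t)=f(t,x(t),u(t)) & \text{a.e. } t\in[a,b]\\
\quad (x(t),u(t))\in S(t) & \text{a.e. } t\in[a,b]\\
\quad h(t,x(t))\le 0 & \text{for all } t\in[a,b]\\
\quad (x(a),x(b))\in E.
\end{array}\right.
$$
The sets $S(t)\subset\R^n\times\R^k$ express the mixed constraints, and the scalar function $h$ expresses the pure state constraint. A process $z=(x,u)$, with $x$ absolutely continuous and $u$ measurable, is \emph{admissible} when all four constraints hold. It is a \emph{strong local minimum} when, in addition, no admissible process whose state is uniformly close enough to $x$ has smaller cost. Our \emph{basic hypotheses} are that $f$ and the graph of $S$ are $\mathcal L\times\mathcal B$ measurable, that $E$ is closed, and that $l$ is locally Lipschitz.

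Since the work of Clarke \cite{Cla83} and Warga \cite{War75}, the adjoint equation has been given many nonsmooth forms, among them the Hamiltonian and Euler--Lagrange inclusions (see \cite{Cla05,Iof97,Mor06,Vin00}). An inclusion with the joint subdifferential in $(x,u)$ was introduced in \cite{dPV95}. Unlike the traditional one, in normal form it is sufficient for linear-convex problems (see \cite{DFF02,BdP13}). Clarke and de Pinho \cite{CdP10} obtained it, with the Weierstrass condition, under mixed constraints. Biswas and de Pinho \cite{BdP11} did so for $(P)$ with convex velocity sets, and convexity was removed in \cite{BdP15,BdPV16}. Other work, such as \cite{LY16,DO22,MdO26,BC26}, weakens the regularity required of the mixed constraints. To our knowledge, for nonconvex Lipschitz data it has remained unknown which variational property these conditions express, and where their successive sharpening has to stop.

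In finite dimensions both questions have complete answers. For a Lipschitz function $\varphi$, the condition $0\in\partial^L\varphi(x)$ holds if and only if $x$ is a limit of points $x_i$ that locally minimize $\varphi+\eps_i|\cdot-x_i|$, with $\eps_i\to0$. By Mordukhovich's criterion, a constraint system is metrically regular if and only if it has no abnormal multiplier. These equivalences have extensions to Asplund spaces (see \cite{Kru04} and \cite[Chapters 4 and 5]{Mor06}), and for smooth control problems the maximum principle has related first order interpretations (see \cite{MO98}). Those results do not cover $(P)$. The Weierstrass condition belongs to the $L^1$ topology on controls, and $L^1$ is not an Asplund space. Moreover, the calculus rules that lead from abstract normals to adjoint arcs are inclusions that cannot be reversed.

We prove the counterparts of both equivalences for $(P)$ (Theorems \ref{main} and \ref{modulus}). This requires a new adjoint inclusion, which differs from the Euler inclusion in two ways. First, its normal vectors are local in the state but global in the control, so that the Weierstrass condition is imposed before limits are taken. Second, these vectors are averaged along arcs whose velocity is close to the reference velocity. Examples \ref{ex1} and \ref{ex2} show that both changes are needed. For semialgebraic data the averaging reduces to a convex hull (Theorem \ref{pointwise}).

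For necessity we combine Ekeland's principle, a maximum-type merit function and relaxation, as in \cite{Vin00,BdP13}, with mollification. The latter device goes back to Warga \cite{War75}, and smoothed support functions were used by Aseev \cite{Ase97}. Here it serves to write the derivative of the costate as an average over translates of a single arc. For the converse we build the perturbed problems directly from the multiplier. Our hypotheses are those of \cite{BdP11} without its convexity and lower semicontinuity assumptions. They are more restrictive than the localized hypotheses of \cite{CdP10,BdPV16}; the advance is in the conclusions.

\section{Preliminaries}

We write $\B$ for the closed unit ball, $d_C$ for the distance to a set $C$, and $|T|$ for the Lebesgue measure of $T\subset\R$. An \emph{arc} is an absolutely continuous function. For an arc $x$ on $[a,b]$ we set
$$
[x]=(x(a),x(b)),\qquad \|x\|_{1,1}=|x(a)|+\|\dot x\|_1 .
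$$
The set of finite nonnegative Borel measures on $[a,b]$ is $C^\oplus$, and $|\mu|=\mu([a,b])$.

The superscripts $P$, $L$ and $C$ indicate proximal, limiting and Clarke normal cones and subdifferentials (see \cite{CLSW98,RW98,Vin00}). As in \cite{BdP11}, we use
$$
\bar\partial_xh(t,x)=\co\{\lim\zeta_i:\ \zeta_i\in\partial^P_xh(t_i,x_i),\ (t_i,x_i)\to(t,x)\}.
$$
Limiting subgradients would give the same set. With an arc $p$, a measure $\mu\in C^\oplus$ and a bounded Borel function $\gamma$ we always associate
\begin{equation}\label{q}
q(t)=p(t)+\int_{[a,t)}\gamma\,d\mu\quad(t<b),\qquad q(b)=p(b)+\int_{[a,b]}\gamma\,d\mu .
\end{equation}

We use freely the measurable selection and projection theorems, Filippov's existence theorem, the relaxation theorem and the compactness of trajectories theorem (see \cite[Chapter 2]{Vin00} and \cite[Chapter 14]{RW98}).

\section{Auxiliary Results}

Fix an admissible process $\zb=(\xb,\ub)$ and $\eps_0>0$. The \emph{tube} is the set of $(t,x)$ with $|x-\xb(t)|\le\eps_0$. Put
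$$
S(t,x)=\{u:(x,u)\in S(t)\},\qquad S_*(t)=\{(x,u)\in S(t):|x-\xb(t)|\le\eps_0\}.
$$
The basic hypotheses and the following ones are in force throughout. The first three are required for almost every $t$, and we disregard the exceptional times.

\begin{itemize}
\item[{\bf [L]}] $|f(t,x,u)-f(t,y,w)|\le k_f(|x-y|+|u-w|)$ for $(x,u),(y,w)\in S_*(t)$.
\item[{\bf [BS]}] If $(x,u)\in S_*(t)$ and $(\alpha,\beta)\in N^P_{S(t)}(x,u)$, then $|\alpha|\le k_S|\beta|$.
\item[{\bf [CS]}] $S_*(t)$ is closed and contained in $R(t)\B$, where $R$ is integrable.
\item[{\bf [H1]}] On the tube, $h$ is continuous, and Lipschitz of rank $k_h$ in $x$.
\end{itemize}

We set $K=(1+k_f)(1+k_S)$. The next lemma is a form of a result in \cite{Cla05}.

\begin{lemma}\label{lip}
If $|x-\xb(t)|<\eps_0$ and $|y-\xb(t)|<\eps_0$, then $S(t,x)$ is nonempty and compact, and $S(t,x)\subset S(t,y)+k_S|x-y|\B$.
\end{lemma}

\begin{proof}
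Fix $w\in\R^k$ and $\eta>0$, and let $\psi(u)=(\eta^2+|u-w|^2)^{1/2}$. The function $\varphi(x)=\inf\{\psi(u):(x,u)\in S_*(t)\}$ is lower semicontinuous, and finite at $\xb(t)$. Let $x$ be in the open ball, let $\zeta\in\partial^P\varphi(x)$, and let $u$ attain the infimum. Then $(\zeta,-\nabla\psi(u))\in N^P_{S(t)}(x,u)$, so $|\zeta|\le k_S$. By \cite[Theorem 1.7.3]{CLSW98}, $\varphi$ is finite and Lipschitz of rank $k_S$ on the open ball. Let $\eta\to0$.
\end{proof}

After halving $\eps_0$, we may use the lemma on the whole tube.

For $e\in L^1$ let $X_e$ be the set of processes with $\dot x=f(t,x,u)+e(t)$ and $(x,u)\in S_*(t)$ a.e. Put
$$
\Delta(z,z')=|x(a)-x'(a)|+\|u-u'\|_1 .
$$
Gronwall's inequality gives a constant $C_0$ such that
\begin{equation}\label{gron}
\|x-x'\|_{1,1}\le C_0\big(\Delta(z,z')+\|e-e'\|_1\big)\qquad(z\in X_e,\ z'\in X_{e'}).
\end{equation}
It follows from \eqref{gron} and [CS] that $(X_e,\Delta)$ is a complete metric space.

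We need one known necessary condition, the Hamiltonian inclusion for convex velocity sets.

\begin{theorem}[{see \cite[Section 10.4]{Vin00}}]\label{ham}
Let $x_*$ be a strong local minimum of $l_0([x])$ subject to $\dot x\in\Gamma(t,x)$, $h_0(t,x)\le0$ and $[x]\in E_0$. Assume that $l_0$ is locally Lipschitz and $E_0$ is closed. On a tube about $x_*$, assume that $h_0$ satisfies {\rm [H1]} and that $\Gamma$ has nonempty compact convex values, is measurable in $t$, uniformly Lipschitz in $x$, and integrably bounded. Let $H(t,x,\cdot)$ be the support function of $\Gamma(t,x)$. Then there are $\lambda\ge0$, an arc $p$, $\mu\in C^\oplus$ and $\gamma$, with $\lambda+\|p\|_\infty+|\mu|>0$, such that
\begin{gather*}
(-\dot p,\dot x_*)\in\partial^CH(t,x_*,q)\quad\text{and}\quad \ip{q}{\dot x_*}=H(t,x_*,q)\quad\text{a.e.},\\
(p(a),-q(b))\in\lambda\,\partial^Ll_0([x_*])+N^L_{E_0}([x_*]),\\
\gamma(t)\in\bar\partial_xh_0(t,x_*(t))\quad\mu\text{-a.e.},\qquad \supp\mu\subset\{t:h_0(t,x_*(t))=0\}.
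\end{gather*}
\end{theorem}

We also need the following case of \cite[Proposition 9.2.1]{Vin00}, which originates in \cite{VP82}.

\begin{lemma}\label{meas}
Let $y_i\to\xb$ uniformly, let $\mu_i\to\mu$ weakly$^*$ in $C^\oplus$, and let $\gamma_i$ be Borel functions with $\gamma_i(t)\in\bar\partial_xh(t,y_i(t))$ $\mu_i$-a.e. Along a subsequence, $\gamma_i\mu_i\to\gamma\mu$ weakly$^*$, where $\gamma(t)\in\bar\partial_xh(t,\xb(t))$ $\mu$-a.e.
\end{lemma}

\section{The Principle and Its Converse}

We first describe the two properties to be characterized. A \emph{perturbation} is a triple $\pi=(e,c,g)$ in the normed space $L^1([a,b];\R^n)\times C([a,b];\R)\times\R^{2n}$. It changes three of the constraints to
$$
\dot x=f(t,x,u)+e(t),\qquad h(t,x(t))\le c(t),\qquad [x]\in E+g ,
$$
and leaves the mixed constraint as it is. Set
$$
V_\pi(x)=\max\Big\{\max_t\big(h(t,x(t))-c(t)\big),\ d_{E+g}([x])\Big\},
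$$
and let $\Adm(\pi)=\{z\in X_e:V_\pi(x)=0\}$.

We call $\zb$ a \emph{limiting minimum} if there are $\pi_i\to0$, nonnegative $\eps_i\to0$ and $z_i\in\Adm(\pi_i)$, with $\Delta(z_i,\zb)\to0$, such that $z_i$ is a strong local minimum over $\Adm(\pi_i)$ of
$$
l([x])+\eps_i|x(a)-x_i(a)|+\eps_i\int_a^b|u(t)-u_i(t)|\,dt .
$$
Every strong local minimum of $(P)$ is a limiting minimum.

We call $\zb$ \emph{regular} if there are $M,\eta>0$ such that
\begin{equation}\label{regular}
\inf_{z'\in\Adm(\pi)}\Delta(z,z')\le M\,V_\pi(x)\quad\text{whenever }\|\pi\|<\eta,\ z\in X_e,\ \Delta(z,\zb)<\eta .
\end{equation}
The infimum of such $M$ is denoted by $\reg(\zb)$, and $\reg(\zb)=\infty$ if there is none. By Filippov's theorem, regularity amounts to metric regularity at $(\zb,0)$ of the map $z\mapsto\{\pi:z\in\Adm(\pi)\}$, defined on the pairs in $W^{1,1}\times L^1$ that satisfy the mixed constraint.

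Next we define the adjoint inclusion. It depends on a parameter $\kappa\ge0$, which is needed only for Theorem \ref{modulus} and is omitted from the notation when $\kappa=0$. Let $(x,u)\in S(t)$, $p\in\R^n$ and $\delta>0$. We write $\omega\in A^\kappa_\delta(t,x,u,p)$ if there is $\rho>0$ such that
\begin{equation}\label{adj}
\begin{gathered}
\ip{\omega}{y-x}+\ip{p}{f(t,y,w)-f(t,x,u)}\le\delta|y-x|+(\kappa+\delta)|w-u|\\
\text{for all }(y,w)\in S(t)\text{ with }|y-x|\le\rho .
\end{gathered}
\end{equation}
Here $y$ is near $x$, but $w$ need not be near $u$. When $|x-\xb(t)|<\eps_0$, Lemma \ref{lip} and [L] show that such an $\omega$ satisfies
\begin{gather}
|\omega|\le K(|p|+\kappa+\delta),\label{bound}\\
\omega'\in A^\kappa_{\delta'}(t,x,u,p')\quad\text{whenever}\quad \delta'\ge\delta+|\omega'-\omega|+k_f|p'-p| .\label{shift}
\end{gather}

The \emph{averaged adjoint set} $\cA^\kappa(t,p)$ consists of the vectors $\omega$ with the following property. For every $\delta>0$ there are an interval $I=[t,t+\tau]\subset[a,b]$ with $0<\tau\le\delta$, an arc $\xi$ on $I$ vanishing at both ends, a measurable set $T\subset I$, and measurable functions $v,\omega'$ on $T$, such that
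\begin{equation}\label{cell}
\begin{gathered}
\int_I|\dot\xi|\,ds\le\delta\tau,\qquad |I\setminus T|\le\delta\tau,\qquad \Big|\frac1\tau\int_T\omega'\,ds-\omega\Big|\le\delta,\\
|v(s)-\ub(s)|\le\delta\quad\text{and}\quad \omega'(s)\in A^\kappa_\delta(s,\xb(s)+\xi(s),v(s),p)\quad(s\in T).
\end{gathered}
\end{equation}

A \emph{$\kappa$-multiplier} at $\zb$ consists of a scalar $\lambda\ge0$, an arc $p$, a measure $\mu\in C^\oplus$, a bounded Borel function $\gamma$ and a vector $\nu\in N^L_E([\xb])$ such that, with $q$ as in \eqref{q},
$$
\begin{array}{ll}
\text{(i)} & \lambda+|\mu|+|\nu|=1,\\[1mm]
\text{(ii)} & \dot p(t)\in\cA^\kappa(t,q(t))\quad\text{a.e.},\\[1mm]
\text{(iii)} & (p(a),-q(b))\in\nu+\lambda\,\partial^Ll([\xb])+\kappa\B\times\{0\},\\[1mm]
\text{(iv)} & \gamma(t)\in\bar\partial_xh(t,\xb(t))\quad\mu\text{-a.e.},\\[1mm]
\text{(v)} & \supp\mu\subset\{t:h(t,\xb(t))=0\}.
\end{array}
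$$
A \emph{multiplier} is a $0$-multiplier. It is \emph{normal} if $\lambda>0$ and \emph{abnormal} if $\lambda=0$. For $\kappa=0$, conditions (ii)--(v) are positively homogeneous, and $|\dot p|\le K|q|$ by \eqref{bound}. Hence (i) is then equivalent, up to scaling, to the usual condition $\lambda+\|p\|_\infty+|\mu|>0$.

The main result is the following.

\begin{theorem}\label{main}
Assume the basic hypotheses, {\rm [L]}, {\rm [BS]}, {\rm [CS]} and {\rm [H1]}.
\begin{itemize}
\item[(A)] If $\zb$ is a limiting minimum, then it has a multiplier.
\item[(B)] If $\zb$ has a normal multiplier, then it is a limiting minimum.
\item[(C)] The process $\zb$ has an abnormal multiplier if and only if it is not regular.
\end{itemize}
Consequently, $\zb$ has a multiplier if and only if it is a limiting minimum or is not regular.
\end{theorem}

\begin{theorem}\label{modulus}
Under the same hypotheses, with $1/0=\infty$ and $\sup\emptyset=0$,
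$$
\reg(\zb)=\sup\{1/\kappa:\ \zb\text{ has a $\kappa$-multiplier with }\lambda=0\}.
$$
\end{theorem}

To compare (ii) with earlier conditions, define the \emph{pointwise adjoint set}
$$
\cP(t,p)=\{\lim\omega_i:\ \omega_i\in A_{\delta_i}(t,x_i,u_i,p),\ \delta_i\to0,\ (x_i,u_i)\to(\xb(t),\ub(t))\},
$$
which is compact, and the graph $G(t)=\{(x,u,f(t,x,u)):(x,u)\in S_*(t)\}$.

\begin{theorem}\label{pointwise}
Let $p$ be an arc and $q$ a function of bounded variation. Consider the following conditions, each required almost everywhere:
\begin{itemize}
\item[(E1)] $\dot p(t)\in\cA(t,q(t))$;
\item[(E2)] $\dot p(t)\in\co\cP(t,q(t))$;
\item[(E3)] $\dot p(t)\in\co\{\omega:(\omega,0,q(t))\in N^L_{G(t)}(\xb(t),\ub(t),\dot\xb(t))\}$, and $\ub(t)$ maximizes $\ip{q(t)}{f(t,\xb(t),\cdot)}$ over $S(t,\xb(t))$.
\end{itemize}
Then {\rm (E1)}$\Rightarrow${\rm (E2)}$\Rightarrow${\rm (E3)}. If $f$ and the graph of $S$ are semialgebraic, then {\rm (E2)}$\Rightarrow${\rm (E1)}. If the sets $S(t,x)$ are convex and $f$ is affine in $u$, then {\rm (E3)}$\Rightarrow${\rm (E2)}.
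\end{theorem}

\begin{remark}
If $f(t,\cdot,\cdot)$ is Lipschitz near $(\xb(t),\ub(t))$, the intersection rule for normal cones shows that (E3) implies
$$
(-\dot p(t),0)\in\partial^C_{x,u}\ip{q(t)}{f(t,\xb(t),\ub(t))}-N^C_{S(t)}(\xb(t),\ub(t)).
$$
Thus (A) contains the main theorem of \cite{BdP11}. Taking $f=u$, we also see that for semialgebraic Lipschitz differential inclusions with compact convex values, Theorem \ref{main} holds with the familiar partially convexified Euler--Lagrange inclusion in place of (ii). The process $\zb$ need not be semialgebraic.
\end{remark}

\begin{remark}
Call a necessary condition \emph{stable} if every limiting minimum satisfies it. By (B) and (C), a regular process that has a multiplier satisfies every stable condition. Conditions that are not stable can reject more processes. Examples are higher order conditions, and conditions based on differentials taken only along the reference process, as in \cite{Sus08}. Another is the replacement of $\bar\partial_xh$ by the smaller set $\partial^>_xh$ of \cite{Cla83,Vin00}. For $h=\min\{x,0\}$ that set is empty, although an arbitrarily small perturbation makes the constraint effective.
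\end{remark}

In the two examples below, $[a,b]=[0,1]$, $n=k=1$, $h\equiv-1$ and $\zb=(0,0)$.

\begin{example}[The usual conditions have no converse]\label{ex1}
Let $S(t)=\R\times[-1,1]$, $E=\R^2$, $l([x])=2x(0)-x(1)$ and
$$
f(x,u)=\max\{-|u-x|,\ -|x|-2|u-3x|,\ |x|-|u-1|\}.
$$
Take $\lambda=1$ and $p(t)=2^{1-t}$, so that $|\dot p|\le p$. The transversality and Weierstrass conditions hold. For small $x\neq0$ we have the following.
\begin{itemize}
\item $f(x,0)=-|x|$, so Clarke's inclusion $-\dot p\in p\,\partial^C_xf(0,0)$ holds.
\item $(\operatorname{sign}x,0,1)$ is a proximal normal to $G$ at $(x,3x,-|x|)$, so (E3) holds.
\item The velocity set is an interval with upper end $|x|$, so its Euler--Lagrange and Hamiltonian inclusions hold.
\end{itemize}
Near the origin, however, $f(x,x)=0$ and $f(x,u)\le-|u-x|/2$. Let $\omega\in A_\delta(t,x,u,p)$, with $\delta<p/2$ and $(x,u)$ near the origin. Taking $(y,w)=(x,x)$ in \eqref{adj} gives $u=x$. Taking $w=y$ then gives $|\omega|\le2\delta$. Thus (E2) forces a positive costate to be constant, which is incompatible with (i) and (iii). By (A), $\zb$ is not a limiting minimum.
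\end{example}

\begin{example}[Averaging is needed]\label{ex2}
Let $S(t)=\R\times\{0\}$, $E=\{(s,2s):s\in\R\}$ and
$$
f(t,x)=\sum_{j\ge1}4^{-j}\chi(2^jx)\sin\big(4^j(x-t)\big).
$$
Here $\chi$ is smooth, is supported in $(1,2)$, takes values in $[0,1]$, and equals $1$ on an interval. The function $f$ is differentiable and Lipschitz, and $|f_x+f_t|\le C|x|$. We have $\partial_x^Cf(t,0)=[-1,1]$ and $\cP(t,p)=[-|p|,|p|]$. So $p(t)=2^{1-t}$ satisfies (E2) and the transversality condition with $\lambda=0$.

For data as in \eqref{cell}, $|\omega'(s)+pf_x(s,\xi(s))|\le\delta$ on $T$. Since $f(s,\xi(s))$ vanishes at both ends of $I$, we have $\int_I(f_t+f_x\dot\xi)\,ds=0$, and so $\int_If_x\,ds=O(\delta\tau)$. Hence $\cA(t,p)=\{0\}$, and there is no abnormal multiplier. By (C), $\zb$ is regular.
\end{example}

Theorems \ref{main} and \ref{modulus} will be deduced from two propositions. The first produces multipliers.

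\begin{proposition}\label{nec}
Let $\theta\in\{0,1\}$, $l_i\in\R$, $\pi_i=(e_i,c_i,g_i)\to0$, and let $\kappa_i\ge0$ converge to $\kappa$. Put
$$
\Phi_i(x)=\max\{\theta\,(l([x])-l_i),\ V_{\pi_i}(x)\}.
$$
Suppose that $z_i$ is a local minimum of $\Phi_i(x)+\kappa_i\Delta(z,z_i)$ in $(X_{e_i},\Delta)$, that $\Phi_i(x_i)>0$, and that $\Delta(z_i,\zb)\to0$. Then $\zb$ has a $\kappa$-multiplier, with $\lambda=0$ if $\theta=0$.
\end{proposition}

The second produces perturbed problems.

\begin{proposition}\label{suf}
Let $(\lambda,p,\mu,\gamma,\nu)$ be a $\kappa$-multiplier. There are $\pi_i=(e_i,c_i,g_i)\to0$, processes $z_i\in\Adm(\pi_i)$ with $\Delta(z_i,\zb)\to0$, and positive numbers $\rho_i$ and $\eps_i\to0$, such that
\begin{equation}\label{lag}
\lambda\big(l([x])-l([x_i])\big)+|\mu|s+\ip{\nu}{g}+\eps_i|g|+(\kappa+\eps_i)\Delta(z,z_i)\ge0
\end{equation}
whenever $s\in\R$, $|g|\le\rho_i$, $z\in\Adm(e_i,c_i+s,g_i+g)$ and $\|x-x_i\|_\infty\le\rho_i$.
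\end{proposition}

\section{A Sequential Form of the Inclusion}

Fix $\kappa$ and a function $q$ of bounded variation. Let $\cW(q)$ be the set of $\omega\in L^\infty$ for which there are
\begin{itemize}
\item numbers $\delta_i\to0$ and measurable sets $T_i\subset[a,b]$ with $|T_i|\to b-a$,
\item arcs $y_i\to\xb$ in $W^{1,1}$,
\item functions $v_i\to\ub$ and $q_i\to q$ in measure, and $\omega_i\to\omega$ weakly$^*$ in $L^\infty$,
\end{itemize}
such that
\begin{equation}\label{seq}
\omega_i(t)\in A^\kappa_{\delta_i}(t,y_i(t),v_i(t),q_i(t))\qquad(t\in T_i).
\end{equation}
By \eqref{shift}, after shrinking $T_i$ and enlarging $\delta_i$, we can arrange that $q_i=q$, that $|v_i-\ub|\le\delta_i$ everywhere, and that $\omega_i=0$ off $T_i$. We call such data \emph{reduced}.

\begin{lemma}\label{W}
The set $\cW(q)$ is convex and weakly$^*$ compact. A measurable function $\omega$ belongs to $\cW(q)$ if and only if $\omega(t)\in\cA^\kappa(t,q(t))$ a.e.
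\end{lemma}

\begin{proof}
For reduced data with $\delta_i\le1$, the $\omega_i$ lie in a fixed ball of $L^\infty$, by \eqref{bound}. The weak$^*$ topology of this ball is compact and metrizable. A diagonal argument shows that $\cW(q)$ is closed, hence compact.

For a finite set $Z$ let $\chi_i^Z=\min\{1,i\,d_Z\}$. These functions have uniformly bounded variation, and equal $1$ off sets whose measure tends to zero. Replacing $y_i$ by $\xb+\chi_i^Z(y_i-\xb)$ and shrinking $T_i$, we may therefore assume that $y_i=\xb$ on $Z$.

It follows that two sequences of data can be joined at finitely many given times. So if $\omega,\tilde\omega\in\cW(q)$ and $J$ is a finite union of intervals, then $1_J\omega+(1-1_J)\tilde\omega\in\cW(q)$. Every constant in $[0,1]$ is a weak$^*$ limit of such functions $1_J$. Hence $\cW(q)$ is convex.

Let $\omega\in\cW(q)$. Almost every $t<b$ is a Lebesgue point of $\omega$ and a continuity point of $q$. For such a $t$ and any $\delta>0$, every sufficiently short interval $I=[t,t+\tau]$ satisfies
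\begin{equation}\label{short}
\tau\le\delta,\qquad (1+k_f)\sup_I|q-q(t)|\le\frac\delta2,\qquad \Big|\frac1\tau\int_I\omega\,ds-\omega(t)\Big|\le\frac\delta2 .
\end{equation}
Fix one such interval, and take reduced data with $y_i=\xb$ at its ends. For large $i$, by \eqref{shift}, the restrictions of $y_i-\xb$, $T_i$, $v_i$, $\omega_i$ to $I$ satisfy \eqref{cell} for the vectors $q(t)$ and $\omega(t)$. Thus $\omega(t)\in\cA^\kappa(t,q(t))$.

Conversely, suppose that this inclusion holds a.e. Then $\omega$ is essentially bounded, by \eqref{bound}. Fix a small $\delta$. The intervals $[t,t+\tau]$ that satisfy \eqref{short} and carry data \eqref{cell} for $q(t)$ and $\omega(t)$ form a Vitali cover of almost all of $[a,b]$. Choose finitely many disjoint ones, $I_j=[t_j,t_j+\tau_j]$, that cover all but measure $\delta$. Denote their data by $\xi_j,T_j,v_j,\omega_j'$. Set $(y_\delta,q_\delta)=(\xb+\xi_j,q(t_j))$ on $I_j$ and $(\xb,q)$ elsewhere. Set $(v_\delta,\omega_\delta)=(v_j,\omega_j')$ on $T_j$ and $(\ub,0)$ elsewhere.

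Then \eqref{seq} holds on $\bigcup T_j$, whose complement has measure $O(\delta)$. Also $\|y_\delta-\xb\|_{1,1}\le\delta(b-a)$, and $v_\delta-\ub$ and $q_\delta-q$ tend to zero uniformly. The functions $\omega_\delta$ are uniformly bounded and $|\int_{I_j}(\omega_\delta-\omega)|\le2\delta\tau_j$, so $\sup_t|\int_a^t(\omega_\delta-\omega)|=O(\delta)$. Hence $\omega_\delta\to\omega$ weakly$^*$ as $\delta\to0$, and $\omega\in\cW(q)$.
\end{proof}

By separation, a function $\dot p\in L^\infty$ satisfies (ii) as soon as
\begin{equation}\label{sep}
\text{for each }\psi\in L^1\text{ there is }\omega\in\cW(q)\text{ with }\int_a^b\ip{\psi}{\omega-\dot p}\,dt\ge0 .
\end{equation}

\section{Proof of Proposition \ref{nec}}

By \eqref{gron}, $x_i\to\xb$ in $W^{1,1}$. In Steps 1--4 the index $i$ is fixed and so large that $\|x_i-\xb\|_\infty\le\eps_0/4$. Put $\kappa_i'=\kappa_i+1/i$.

\medskip\noindent{\bf Step 1:} \emph{Relax the problem.}

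On the tube define
$$
F(t,x)=\big\{\big(f(t,x,w)+e_i(t),\ |w-u_i(t)|\big):\ w\in S(t,x)\big\}.
$$
This multifunction has nonempty compact values, is measurable in $t$, is integrably bounded, and is Lipschitz of rank $K$ in $x$ (Lemma \ref{lip}). By a trajectory of $F$ we mean an arc $(x,r)$ with $(\dot x,\dot r)\in F(t,x)$ a.e. and $r(a)=0$. By measurable selection, each trajectory comes from some $z\in X_{e_i}$ with $\Delta(z,z_i)=|x(a)-x_i(a)|+r(b)$.

Let $N$ be the set of $(x,r)$ with $\|x-x_i\|_\infty\le\eta$ and $\|r\|_\infty\le\eta$, where $\eta\le\eps_0/8$. If $\eta$ is small, the minimality of $z_i$ and the relaxation theorem give
$$
\Phi_i(x)+\kappa_i\big(|x(a)-x_i(a)|+r(b)\big)\ge\Phi_i(x_i)
$$
for all trajectories of $\co F$ in $N$. These trajectories satisfy $\dot r\ge0$ and $|\dot x-\dot x_i|\le k_f(|x-x_i|+\dot r)$. Hence $(x_i,0)$ is the only minimum among them of
$$
J(x,r)=\Phi_i(x)+\kappa_i'\big(|x(a)-x_i(a)|+r(b)\big).
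$$

\medskip\noindent{\bf Step 2:} \emph{Mollify the Hamiltonian.}

Let $H(t,x,\cdot)$ be the support function of $F(t,x)$. For $0<\rho\le\eps_0/4$ let $\varphi_\rho$ be a smooth probability density supported in $\rho\B\subset\R^n$. For $|x-\xb(t)|\le\eps_0/2$, let $F_\rho(t,x)$ be the compact convex set with support function
$$
H_\rho(t,x,P)=\int H(t,x+\xi,P)\,\varphi_\rho(\xi)\,d\xi .
$$
Then $F_\rho$ shares the properties of $F$ listed above, and its Hausdorff distance from $\co F$ is at most $K\rho$. Moreover,
\begin{equation}\label{cone}
(v,s)\in F_\rho(t,x)\ \Longrightarrow\ s\ge0,\quad |v-\dot x_i(t)|\le k_f(|x-x_i(t)|+\rho+s),
\end{equation}
because these inequalities define a closed convex set that contains $F(t,x+\xi)$ for all $|\xi|\le\rho$.

By Filippov's theorem, $F_\rho$ has trajectories that converge uniformly to $(x_i,0)$ as $\rho\to0$. By compactness of trajectories, for small $\rho$ the functional $J$ attains a minimum over the trajectories of $F_\rho$ in $N$. These minima form a relatively compact family, and each uniform cluster point as $\rho\to0$ is a trajectory of $\co F$ in $N$ with cost at most $J(x_i,0)$. By Step 1, the minima converge uniformly to $(x_i,0)$. By \eqref{cone}, they converge in $W^{1,1}$.

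We can therefore fix $\rho=\rho_i\le1/i$ and a minimum $(y_i,r_i)$, interior to $N$, such that
\begin{equation}\label{close}
\|y_i-x_i\|_{1,1}+r_i(b)\le1/i,\qquad \Phi_i(y_i)>0 .
\end{equation}

\medskip\noindent{\bf Step 3:} \emph{Apply the Hamiltonian inclusion.}

Let $\sigma_i=\max_t(h(t,y_i(t))-c_i(t))$. The arc $(y_i,r_i,\sigma_i)$ is a strong local minimum of
$$
\max\{\theta(l([x])-l_i),\ \sigma(b),\ d_{E+g_i}([x])\}+\kappa_i'\big(|x(a)-x_i(a)|+r(b)\big)
$$
subject to
$$
(\dot x,\dot r)\in F_\rho(t,x),\quad \dot\sigma=0,\quad r(a)=0,\quad h(t,x)-c_i(t)-\sigma\le0 .
$$
Apply Theorem \ref{ham}. Write $\mu_i$ for the measure, and $p_i,q_i,\gamma_i$ for the $x$-components of the other multipliers.

The adjoint arcs of $r$ and $\sigma$ are constant, and the second is zero by transversality at $a$. The partial gradient $\nabla_xH_\rho$ exists and is continuous in $(x,P)$. It is therefore the $x$-component of every element of $\partial^CH_\rho$. If the cost multiplier were zero, transversality would give $\mu_i=0$, $p_i(a)=0$ and a zero adjoint arc for $r$. Then $|\dot p_i|\le K|p_i|$ would give $p_i=0$, contrary to nontriviality.

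So we take the cost multiplier equal to $1$. The adjoint arc of $r$ is then $-\kappa_i'$. With $P_i(t)=(q_i(t),-\kappa_i')$ we obtain
\begin{equation}\label{hi}
\dot p_i=-\nabla_xH_\rho(t,y_i,P_i),\qquad \ip{P_i}{(\dot y_i,\dot r_i)}=H_\rho(t,y_i,P_i)\quad\text{a.e.}
\end{equation}

The sum and max rules provide weights $\alpha_1,\alpha_2,\alpha_3\ge0$ with sum $1$, which vanish on the inactive terms of the maximum. Transversality for $\sigma$ at $b$ gives $|\mu_i|=\alpha_2$. Every active term is positive, by \eqref{close}. This has three consequences:
\begin{itemize}
\item If $\theta=0$, then $\alpha_1=0$.
\item On $\supp\mu_i$ we have $h(t,y_i(t))=c_i(t)+\sigma_i>c_i(t)$.
\item If $\alpha_3>0$, each element of $\partial^Ld_{E+g_i}([y_i])$ is a unit proximal normal to $E$ at a point of $E$ nearest to $[y_i]-g_i$ \cite[Example 8.53]{RW98}.
\end{itemize}
Put $\lambda_i=\alpha_1$. We obtain a proximal normal $\nu_i$ to $E$, at such a nearest point, with
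\begin{equation}\label{ti}
\lambda_i+|\mu_i|+|\nu_i|=1,\qquad (p_i(a),-q_i(b))\in\nu_i+\lambda_i\partial^Ll([y_i])+\kappa_i'\B\times\{0\}.
\end{equation}

\medskip\noindent{\bf Step 4:} \emph{Write $\dot p_i$ as an average over translates of $y_i$.}

Set
$$
Q(t,x)=\max_{w\in S(t,x)}\big\{\ip{q_i(t)}{f(t,x,w)}-\kappa_i'|w-u_i(t)|\big\}.
$$
This function is Lipschitz in $x$, and it differs from $H(t,x,P_i(t))$ by a function of $t$. Hence $\omega_i(t,\xi)=-\nabla_xQ(t,y_i(t)+\xi)$ exists for almost every $(t,\xi)$ and is measurable. By \eqref{hi},
\begin{equation}\label{avg}
\dot p_i(t)=\int\omega_i(t,\xi)\,\varphi_\rho(\xi)\,d\xi,\qquad |\omega_i(t,\xi)|\le K(|q_i(t)|+\kappa_i').
\end{equation}
Among the maximizers in $Q(t,y_i(t)+\xi)$ select, measurably in $(t,\xi)$, one nearest to $u_i(t)$. Call it $w_i(t,\xi)$.

Write $x=y_i(t)+\xi$ and $u=w_i(t,\xi)$. For $(y,w)\in S_*(t)$, the triangle inequality gives
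$$
\ip{q_i(t)}{f(t,y,w)-f(t,x,u)}\le Q(t,y)-Q(t,x)+\kappa_i'|w-u| .
$$
So, with $\delta_i=|\kappa_i'-\kappa|+1/i$, at every point of differentiability we have
\begin{equation}\label{inA}
\omega_i(t,\xi)\in A^\kappa_{\delta_i}\big(t,y_i(t)+\xi,w_i(t,\xi),q_i(t)\big).
\end{equation}

For $s>0$, the equality in \eqref{hi} implies
$$
H_\rho(t,y_i,P_i)-H_\rho\big(t,y_i,P_i-(0,s)\big)\le s\,\dot r_i .
$$
The same difference for $H$ at $y_i(t)+\xi$, divided by $s$, is bounded by $2R(t)$. As $s\downarrow0$ it tends to $|w_i(t,\xi)-u_i(t)|$, by the formula for the directional derivative of a support function. Dominated convergence, integration in $t$ and \eqref{close} give
\begin{equation}\label{mean}
\int\|w_i(\cdot,\xi)-u_i\|_1\,\varphi_\rho(\xi)\,d\xi\le r_i(b)\le1/i .
\end{equation}

\medskip\noindent{\bf Step 5:} \emph{Pass to the limit.}

We have $y_i\to\xb$ in $W^{1,1}$, and $|\gamma_i|\le k_h$ holds $\mu_i$-a.e. By \eqref{ti}, \eqref{avg} and Gronwall's inequality, $p_i$, $\dot p_i$ and $\omega_i$ are uniformly bounded. Along a subsequence, $p_i\to p$ uniformly, $\dot p_i\to\dot p$ weakly$^*$, $\lambda_i\to\lambda$, $\nu_i\to\nu\in N^L_E([\xb])$, and $\mu_i\to\mu$ weakly$^*$.

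Lemma \ref{meas} gives $\gamma_i\mu_i\to\gamma\mu$ and (iv). Thus $q_i(t)\to q(t)$ at $t=b$ and whenever $\mu(\{t\})=0$. Conditions (i) and (iii) follow from \eqref{ti}. Each $t\in\supp\mu$ is a limit of points of $\supp\mu_i$, so $h(t,\xb(t))\ge0$ by Step 3. This gives (v). If $\theta=0$, then $\lambda=0$.

It remains to check \eqref{sep}. Fix $\psi\in L^1$. The functions $\xi\mapsto\int\ip{\psi}{\omega_i(\cdot,\xi)}\,dt$ are uniformly bounded, and their means under $\varphi_{\rho_i}$ tend to $\int\ip{\psi}{\dot p}\,dt$. By \eqref{mean}, the set of $\xi\in\rho_i\B$ with $\|w_i(\cdot,\xi)-u_i\|_1\le i^{-1/2}$ has probability at least $1-i^{-1/2}$. We can thus choose $\xi_i$ in this set so that \eqref{inA} holds for almost every $t$, with measurable sections, and
$$
\liminf_i\int_a^b\ip{\psi}{\omega_i(\cdot,\xi_i)}\,dt\ge\int_a^b\ip{\psi}{\dot p}\,dt .
$$
The arcs $y_i+\xi_i$ tend to $\xb$ in $W^{1,1}$, and $w_i(\cdot,\xi_i)\to\ub$ in $L^1$. So any weak$^*$ cluster point of $\omega_i(\cdot,\xi_i)$ belongs to $\cW(q)$. This proves \eqref{sep}, and hence (ii). \qed

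\section{Proof of Proposition \ref{suf}}

\noindent{\bf Step 1:} \emph{Replace $\mu$ by finitely many contact points.}

We first show that a proximal subgradient $\zeta\in\partial^P_xh(t,x)$, with $|x-\xb(t)|<\eps_0$, can be moved to any nearby time. For some $\sigma$, the function $h(t,y)-\ip{\zeta}{y}+\sigma|y-x|^2$ has a strict minimum at $y=x$ on a small closed ball. Replace $t$ by $t'$, and let $x'$ be a minimum on the same ball. By [H1], $x'\to x$ as $t'\to t$. For $t'$ near $t$ we then have $\zeta-2\sigma(x'-x)\in\partial^P_xh(t',x')$.

Let $D(t)$ be the set of limits whose convex hull defines $\bar\partial_xh(t,\xb(t))$. The graph of $D$ is compact. Partition $[a,b]$ into finitely many intervals of length at most $1/i$. If $I$ is one of them and $\mu(I)>0$, the $\mu$-average of $\gamma$ over $I$ is a convex combination of finitely many points of the compact set $\bigcup\{D(t):t\in\overline I\cap\supp\mu\}$. Approximate these points by proximal subgradients, using the preceding paragraph to make the times distinct and interior to $[a,b]$.

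In view of (v), we obtain distinct times $t_{ij}\in(a,b)$, points $x_{ij}$, vectors $\gamma_{ij}\in\partial^P_xh(t_{ij},x_{ij})$ and masses $m_{ij}>0$, for $1\le j\le N_i$, such that
$$
\sum_jm_{ij}=|\mu|,\qquad \sum_j|x_{ij}-\xb(t_{ij})|\le\frac1i,\qquad |h(t_{ij},x_{ij})|\le\frac1i .
$$
Moreover, the measures with atoms $m_{ij}$, respectively $m_{ij}\gamma_{ij}$, at the times $t_{ij}$ converge weakly$^*$ to $\mu$, respectively $\gamma\mu$. If $\mu=0$, we take $N_i=0$. The functions
$$
q_i(t)=p(t)+\sum_{t_{ij}<t}m_{ij}\gamma_{ij}
$$
are uniformly bounded, and they converge to $q$ almost everywhere and at $t=b$.

By (iii), $(p(a),-q(b))=\nu+\lambda\zeta+(\beta,0)$ with $\zeta\in\partial^Ll([\xb])$ and $|\beta|\le\kappa$. Choose points $Y_i\in\R^{2n}$ and $Z_i\in E$, both tending to $[\xb]$, and vectors
$$
\zeta_i\in\partial^Pl(Y_i),\qquad \nu_i\in N^P_E(Z_i),\qquad (\zeta_i,\nu_i)\to(\zeta,\nu).
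$$

\medskip\noindent{\bf Step 2:} \emph{Construct the arc.}

By (ii) and Lemma \ref{W}, $\dot p\in\cW(q)$. Take reduced data $\delta_i,T_i,y_i,v_i,\omega_i$ for $\dot p$. Passing to a subsequence of these data only, we may assume that $(N_i+2)\|y_i-\xb\|_\infty\le1/i$.

Add to $y_i$ piecewise affine tent functions centered at $a$, $b$ and the $t_{ij}$, with disjoint supports of total length at most $1/i$. Choose their heights so that the resulting arc $x_i$ satisfies
$$
x_i(t_{ij})=x_{ij},\qquad [x_i]=Y_i .
$$
The $W^{1,1}$ norm of a tent is at most twice its height, and the sum of the heights tends to zero. Hence $x_i\to\xb$ in $W^{1,1}$. Discarding initial terms, we have $\|x_i-\xb\|_\infty<\eps_0/2$.

\medskip\noindent{\bf Step 3:} \emph{Construct the control and the perturbation.}

Remove the supports of the tents from $T_i$. Since $q_i\to q$ in measure, \eqref{shift} allows us to shrink $T_i$ and enlarge $\delta_i$ so that
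$$
\omega_i(t)\in A^\kappa_{\delta_i}(t,x_i(t),v_i(t),q_i(t))\qquad(t\in T_i),
$$
while still $|T_i|\to b-a$ and $\delta_i\to0$.

For each $\rho>0$, the set of $t\in T_i$ at which \eqref{adj} holds with radius $\rho$ is measurable, by the projection theorem. These sets increase to $T_i$ as $\rho\downarrow0$. After removing a further set of measure at most $1/i$, we may assume that one radius $\rho_i\le\eps_0/2$ serves on all of $T_i$. Redefine $\omega_i=0$ off the new set $T_i$. We still have $\omega_i\to\dot p$ weakly$^*$.

Let $u_i=v_i$ on $T_i$. Off $T_i$, let $u_i(t)$ be a measurable maximizer of $\ip{q_i(t)}{f(t,x_i(t),\cdot)}$ over $S(t,x_i(t))$. By Lemma \ref{lip}, for $t\notin T_i$ and $(y,w)\in S_*(t)$,
\begin{equation}\label{off}
\ip{q_i(t)}{f(t,y,w)-f(t,x_i(t),u_i(t))}\le K|q_i(t)|\,|y-x_i(t)| .
\end{equation}
We have $u_i\to\ub$ in measure and $|u_i|\le R$, so $u_i\to\ub$ in $L^1$. Define
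$$
e_i=\dot x_i-f(\cdot,x_i,u_i),\qquad c_i(t)=\max\{h(t,x_i(t)),-1/i\},\qquad g_i=Y_i-Z_i .
$$
Then $\pi_i\to0$, $z_i=(x_i,u_i)\in\Adm(\pi_i)$ and $\Delta(z_i,\zb)\to0$. Note that $c_i(t_{ij})=h(t_{ij},x_{ij})$.

\medskip\noindent{\bf Step 4:} \emph{Verify the inequality.}

Reduce $\rho_i$ so that, within distance $3\rho_i$, the quadratic remainders in the finitely many proximal inequalities for $\gamma_{ij}$, $\zeta_i$ and $\nu_i$ are at most $1/i$ times the displacement. Let $s,g,z$ be as in the statement, and put $\eta=x-x_i$ and $\Delta=\Delta(z,z_i)$. By \eqref{gron}, $\|\eta\|_\infty\le\|\eta\|_{1,1}\le C_0\Delta$. Below, $o(1)$ denotes sequences that tend to zero and do not depend on $s,g,z$.

Integration by parts gives
\begin{equation}\label{parts}
0=\ip{(p(a),-q_i(b))}{[\eta]}+\int_a^b\big(\ip{q_i}{\dot\eta}+\ip{\dot p}{\eta}\big)\,dt+\sum_jm_{ij}\ip{\gamma_{ij}}{\eta(t_{ij})}.
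\end{equation}
We bound each of the three terms from above.

The point $Z_i+[\eta]-g=[x]-g_i-g$ lies in $E$. The proximal inequalities for $\nu_i$ and $\zeta_i$ therefore bound the first term by
$$
\lambda\big(l([x])-l([x_i])\big)+\ip{\nu}{g}+\kappa|\eta(a)|+o(1)(\Delta+|g|).
$$

For the second term, note that $\dot\eta=f(t,x,u)-f(t,x_i,u_i)$. Using \eqref{adj} on $T_i$, and \eqref{off} on its complement, whose measure tends to zero, we get
$$
\int_a^b\big(\ip{q_i}{\dot\eta}+\ip{\omega_i}{\eta}\big)\,dt\le\kappa\|u-u_i\|_1+o(1)\Delta .
$$
Weak$^*$ convergence in $L^\infty$ implies uniform convergence of primitives, so
$$
\Big|\int_a^b\ip{\dot p-\omega_i}{\eta}\,dt\Big|\le\|\eta\|_{1,1}\,\sup_t\Big|\int_t^b(\dot p-\omega_i)\Big|\le o(1)\Delta .
$$

Finally, $h(t_{ij},x(t_{ij}))-h(t_{ij},x_{ij})\le s$. Hence the third term is at most $|\mu|s+o(1)\Delta$. Substituting these bounds in \eqref{parts} gives \eqref{lag}. \qed

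\section{Proof of Theorems \ref{main} and \ref{modulus}}

\noindent{\bf Step 1:} \emph{Prove} (A).

Let $\pi_i,\eps_i,z_i$ be as in the definition of a limiting minimum. By \eqref{gron}, there are positive $r_i\to0$ such that $z_i$ is optimal among the $z\in\Adm(\pi_i)$ with $\Delta(z,z_i)\le r_i$. Only this weaker form of minimality is used, so (A) also covers $W^{1,1}$ local minima.

On the closed ball of radius $r_i$ about $z_i$ in $X_{e_i}$, the continuous function
$$
\Psi_i(z)=\max\{l([x])-l([x_i])+\eps_i\Delta(z,z_i)+r_i^2,\ V_{\pi_i}(x)\}
$$
is positive, and $\Psi_i(z_i)=r_i^2$. Ekeland's principle gives $z_i'$, with $\Delta(z_i',z_i)\le r_i/2$, that minimizes $\Psi_i+2r_i\Delta(\cdot,z_i')$ on this ball.

Take $\theta=1$ and $l_i=l([x_i])-\eps_i\Delta(z_i',z_i)-r_i^2$ in the definition of $\Phi_i$. Then $\Psi_i(z)\le\Phi_i(x)+\eps_i\Delta(z,z_i')$, with equality at $z_i'$. Proposition \ref{nec} applies to $z_i'$ with $\kappa_i=\eps_i+2r_i\to0$.

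\medskip\noindent{\bf Step 2:} \emph{Prove} (B).

Take $\kappa=0$, $s=0$ and $g=0$ in \eqref{lag}, and divide by $\lambda$.

\medskip\noindent{\bf Step 3:} \emph{Obtain a multiplier when the distance estimate fails.}

Let $0<M<\reg(\zb)$. There are $\pi_i\to0$ and $z_i\in X_{e_i}$, with $\Delta(z_i,\zb)\to0$, whose distance from $\Adm(\pi_i)$ exceeds $MV_{\pi_i}(x_i)$. The numbers $V_{\pi_i}(x_i)$ are positive and tend to zero.

Ekeland's principle gives $z_i'$, with $\Delta(z_i',z_i)\le MV_{\pi_i}(x_i)$, that minimizes $V_{\pi_i}+M^{-1}\Delta(\cdot,z_i')$ on $X_{e_i}$. It cannot belong to $\Adm(\pi_i)$, so $V_{\pi_i}(x_i')>0$. Proposition \ref{nec} with $\theta=0$ gives a $(1/M)$-multiplier with $\lambda=0$.

If $\reg(\zb)=\infty$, use $M=i$ at the $i$th stage, and choose $\pi_i,z_i$ so that $iV_{\pi_i}(x_i)\to0$. Proposition \ref{nec} with $\kappa_i=1/i$ then gives an abnormal multiplier.

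\medskip\noindent{\bf Step 4:} \emph{Bound the modulus from below.}

Suppose that there is a $\kappa$-multiplier with $\lambda=0$, and that $\reg(\zb)<M<\infty$. Apply Proposition \ref{suf} and fix a large $i$. For $\tau>0$ let $g=-\tau\nu/|\nu|$, with $g=0$ if $\nu=0$, and let $\pi=(e_i,c_i-\tau,g_i+g)$.

Then $V_\pi(x_i)\le\tau$. For small $\tau$, \eqref{regular} provides $z\in\Adm(\pi)$ with $\Delta(z,z_i)\le M\tau$, and \eqref{lag} applies with $s=-\tau$. Since $|\mu|+|\nu|=1$, it gives
$$
-\tau+\eps_i\tau+(\kappa+\eps_i)M\tau\ge0 .
$$
Dividing by $\tau$ and letting $i\to\infty$, we obtain $\kappa M\ge1$. Thus $\reg(\zb)\ge1/\kappa$, including when $\kappa=0$.

Steps 3 and 4 prove (C) and Theorem \ref{modulus}. \qed

\section{Proof of Theorem \ref{pointwise}}

\noindent{\bf Step 1:} \emph{Show that} (E1) \emph{implies} (E2).

Take reduced data for $\dot p\in\cW(q)$, and pass to a subsequence with $\sum_i|[a,b]\setminus T_i|<\infty$. For almost every $t$, the sequence $\omega_i(t)$ is bounded and all its cluster points lie in $\cP(t,q(t))$. By Mazur's lemma, $\dot p(t)$ lies a.e. in the convex hull of these cluster points.

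\medskip\noindent{\bf Step 2:} \emph{Show that} (E2) \emph{implies} (E3).

Let $\omega\in\cP(t,q(t))$, with defining sequences $\omega_i,\delta_i,x_i,u_i$. By \eqref{adj}, $(\omega_i,0,q(t))$ is a Fr\'echet $2\delta_i$-normal to $G(t)$ at $(x_i,u_i,f(t,x_i,u_i))$. The limit of these vectors is a limiting normal \cite[Theorem 1.6]{Mor06}.

Given $w\in S(t,\xb(t))$, Lemma \ref{lip} provides $w_i\in S(t,x_i)$ with $w_i\to w$. Use $(x_i,w_i)$ as the test point in \eqref{adj} and let $i\to\infty$. This gives the Weierstrass condition.

\medskip\noindent{\bf Step 3:} \emph{Treat the convex case.}

Let $(\omega_i,\beta_i,p_i)\to(\omega,0,q(t))$ be proximal normals to $G(t)$ at points $(x_i,u_i,f(t,x_i,u_i))$ with $(x_i,u_i)\to(\xb(t),\ub(t))$. For $(y,w)\in S_*(t)$ set
$$
\Lambda_i(y,w)=\ip{\omega_i}{y-x_i}+\ip{\beta_i}{w-u_i}+\ip{p_i}{f(t,y,w)-f(t,x_i,u_i)} .
$$
There is $\sigma_i$ with $\Lambda_i\le\sigma_i(|y-x_i|+|w-u_i|)^2$. Since $\Lambda_i(x_i,\cdot)$ is affine and vanishes at $u_i$, it follows that it is nonpositive on the convex set $S(t,x_i)$. By Lemma \ref{lip}, $\Lambda_i\le C|y-x_i|$ for a constant $C$. The geometric mean of the two bounds gives
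$$
\Lambda_i(y,w)\le(\sigma_iC|y-x_i|)^{1/2}\big(|y-x_i|+|w-u_i|\big).
$$
Thus $\omega_i\in A_\delta(t,x_i,u_i,p_i)$ for every $\delta>|\beta_i|$. By \eqref{shift}, $\omega\in\cP(t,q(t))$. So (E3) implies (E2).

\medskip\noindent{\bf Step 4:} \emph{Treat the semialgebraic case.}

We use standard facts from \cite{BCR98}. We claim that, for almost every $t$,
\begin{equation}\label{PA}
\cP(t,p')\subset\cA(t,p')\quad\text{for all }p'\in\R^n .
\end{equation}
For rational $\delta>0$ and rational vectors $u_0,p_0,\omega_0$, consider
$$
O=\{(s,x):\ \omega_0\in A_\delta(s,x,u,p_0)\text{ for some }u\in S(s,x)\text{ with }|u-u_0|\le\delta\}.
$$
This set is semialgebraic, by the Tarski--Seidenberg theorem. Let $D_O=\{t:(t,\xb(t))\in\overline O\}$. For each of the countably many sets $O$, discard the points of $D_O$ that are isolated from the right; there are countably many. Discard also $b$ and the times that are not Lebesgue points of $(\dot\xb,\ub)$. Let $t$ be a remaining time.

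Let $\omega\in\cP(t,p')$, and let $\delta\in(0,1)$ be rational. Choose rational vectors with $|u_0-\ub(t)|<\delta$ and $|\omega_0-\omega|+k_f|p_0-p'|<\delta/2$. By \eqref{shift}, $t\in D_O$. Hence $t$ is a limit from the right of points of $D_O$. Since $\xb$ is differentiable at $t$, the point $(0,\dot\xb(t))$ lies in the closure of the semialgebraic set
$$
\{(\sigma,d):\ \sigma>0,\ (t+\sigma,\xb(t)+\sigma d)\in O\}.
$$
The curve selection lemma gives a semialgebraic curve in this set that tends to $(0,\dot\xb(t))$. By the monotonicity theorem, near its end the curve can be written as $(\sigma,d(\sigma))$, where $d$ is $C^1$ for $\sigma>0$ and has monotone components.

Put $y(t+\sigma)=\xb(t)+\sigma d(\sigma)$. Since $\int_0^\tau\sigma|d'(\sigma)|\,d\sigma=o(\tau)$, the function $y$ is an arc with
$$
y(t)=\xb(t),\qquad \int_t^{t+\tau}|\dot y-\dot\xb|\,ds=o(\tau).
$$
Let $v(s)$ be a semialgebraic selection of the control that occurs in the definition of $O$ at $(s,y(s))$. By \eqref{shift}, $\omega\in A_{2\delta}(s,y(s),v(s),p')$ for almost every $s>t$ near $t$.

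Let $\xi=y-\xb$ on $[t,t+(1-\delta)\tau]$, and extend $\xi$ affinely so that $\xi(t+\tau)=0$. Let $T$ consist, up to a null set, of the $s\in[t,t+(1-\delta)\tau]$ with $|\ub(s)-\ub(t)|\le\delta$. For small $\tau$, these data and $\omega'\equiv\omega$ satisfy \eqref{cell} with $(3+2|\omega|)\delta$ in place of $\delta$. This proves \eqref{PA}.

Now assume (E2). The set $\cP(t,q(t))$ is the value of a semialgebraic multifunction at $(t,\xb(t),\ub(t),q(t))$, so it is measurable in $t$. Given $\psi\in L^1$, choose a measurable $\omega(t)\in\cP(t,q(t))$ that maximizes $\ip{\psi(t)}{\cdot}$. Then $\ip{\psi}{\omega-\dot p}\ge0$ a.e., and $\omega\in\cW(q)$ by \eqref{PA} and Lemma \ref{W}. So \eqref{sep} holds, and (E1) follows. \qed

\end{document}
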